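# Price Strategy Implementation in Whole Cents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company wants to move from its current item prices to new ones, and no bill in its target market may grow by more than a factor $1+\delta$ per period. For real prices, Berger, Grigoriev and van Loon showed that this is always possible and gave a formula for the minimum number of periods. We ask what happens when prices must be integers. Deciding whether the new prices can be reached at all is then PSPACE-complete. This holds even in one fixed market, with only the prices and $\delta$ as input, where each customer buys at most three items and real prices need at most two periods. The problem is also PSPACE-complete for every fixed rational $\delta\in(0,1)$, and for two customers when $\delta$ is part of the input. It is polynomial if both $\delta$ and the rank of the demand matrix are fixed. Finally, if all current prices are at least $(1+\delta)/\delta^2$, integrality costs at most one extra period. For fixed rational $\delta\in(0,1)$, deciding whether that period can be avoided is NP-complete, even with a constant number of item types and customers.

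**Keywords:** Pricing problems, computational complexity, integer prices, reconfiguration

## 1 Introduction

A company sells item types $K=\{1,\dots,m\}$ to a target market of customers $J=\{1,\dots,n\}$. Customer $j$ pays a fee $d_{j0}\ge0$ and has demand $d_{jk}\ge 0$ for item $k$. We say that she *buys* $k$ if $d_{jk}>0$, and we assume that she buys something. Her *bill* at price vector $p$ is
$$p(j)=d_{j0}+d_{j1}p_1+\dots+d_{jm}p_m .$$
We refer to the fees and demands together as the *market*.

Prices are quoted in a smallest unit, say cents. The current price vector $p^0$ is positive and integer, and the company wants to replace it by a different vector $p^*\in\mathbb Z_+^m$. Given a rational $\delta>0$, let $\theta=1+\delta$. A *schedule* of length $T$ is a sequence $p^0,p^1,\dots,p^T$ with the following properties.

**Constraint 1** $\quad p^t(j)\le\theta\,p^{t-1}(j)$ for all $j\in J$ and $t=1,\dots,T$.

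**Constraint 2** $\quad p^T=p^*$.

**Constraint 3** $\quad p^t\in\mathbb Z^m_+$ for all $t$.

Schedules from other starting vectors in $\mathbb Z_+^m$ are defined in the same way. All numbers are encoded in binary. Scaling a customer's data does not affect Constraint 1, so we take fees and demands to be integers, and use rational ones when convenient.

Constraints 1 and 2 form the model of Berger, Grigoriev and van Loon [2]. They prove that, with real prices, the minimum number of periods is
$$t_q=\max\{1,\lceil\log_\theta q\rceil\},\qquad\text{where } q=\max_{j\in J}\frac{p^*(j)}{p^0(j)},$$
and that it is attained on the straight line from $p^0$ to $p^*$. Valuations enter these constraints only by determining the target market, so we omit them. In all our reductions one may give customer $j$ the valuation $p^*(j)$, which also makes $p^*$ revenue-optimal.

Constraint 3 can make the task impossible. If $\delta=0.05$, a customer whose whole bill is one item at ten cents prevents that price from ever rising. Let $\tau\ge t_q$ be the minimum length of a schedule, with $\tau=\infty$ if there is none. We study two problems.

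*Problem 1.* Given a market, $p^0$, $p^*$ and $\delta$, decide whether a schedule exists.

*Problem 2.* Given the same data, determine $\tau$.

### 1.1 Related work

Integer prices already appear in [2], in a pseudo-polynomial dynamic program that maximizes revenue over a given horizon. The complexity of deciding whether any integer schedule exists is not considered there.

Problem 1 is a reconfiguration problem. Its closest relative is the pulley problem of Eggermont and Woeginger [7], in which subsets of weights are exchanged subject to a bound on the weight difference. They prove it $\Pi_2^p$-complete, and our result for one customer is an analogue of theirs. Cardinal et al. [4] give PSPACE-completeness results for the reconfiguration of subset sums.

Constraint 1 also defines a special linear constraint loop. Termination of general loops over the integers is undecidable [8, 14]. It is PSPACE-hard for bounded transition polyhedra with a fixed number of variables and inequalities [13, Appendix C]. Hardness for a fixed vector addition system is studied in [6]. Those models can prescribe the update of a variable. In ours, every inequality compares a bill with the same bill one period earlier, all coefficients are nonnegative, and lowering prices is always allowed. As a result, the real version has a closed formula, and the earlier reductions do not apply directly.

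We borrow several techniques. Lemmas 1 and 2 adapt the pumping of Karp and Miller [9] and the induction of Rackoff [10]. Indicator variables for control states are standard; see [8, 13]. Our use of residues modulo 3 resembles the height arguments for 3-colorings [5]. The planar construction in Section 3.3 follows the idea of evaluating formulas by grid reachability [1].

### 1.2 Our results

Table 1 summarizes our results on Problem 1. Here $r$ is the rank of the demand matrix $(d_{jk})_{j\in J,k\in K}$, so $r\le\min\{m,n\}$.

| Fixed in advance | Complexity | Reference |
|---|---|---|
| $\delta$ and $r$ | polynomial | Theorem 1 |
| a suitable market | PSPACE-complete | Corollary 2 |
| any rational $\delta\in(0,1)$ | PSPACE-complete | Theorem 3 |
| $n=1$ | $\Pi_2^p$-complete | Theorem 4 |
| $n=2$ | PSPACE-complete | Theorem 4 |

**Table 1.** Complexity of deciding whether a schedule exists.

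The second row follows from our main result, Theorem 2, which is an exact characterization. Fix a market and the price change $p^*-p^0$, and let $p^0$ and $1/\delta$ grow linearly with an integer $N$. The sets of $N$ for which such a change can be implemented are precisely those recognizable in nondeterministic linear space.

For Problem 2, we show that a slightly slower straight line can be rounded. This gives $\tau\le t_q+1$ whenever all current prices are at least $\theta/\delta^2$ (Theorem 5). For fixed $\delta<1$, it is NP-hard to tell which of the two possible values is correct, even with a constant number of item types and customers (Theorem 6).

## 2 Existence of an implementation

### 2.1 Free items

Item $k$ is *free* at $p$ if somebody buys it and $d_{jk}\le\delta p(j)$ for all $j$. In particular, a bought item is free if $p_k\ge1/\delta$. An item that is free at $p$ is also free at every $p'\ge p$.

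**Lemma 1.**

*(a) If there is a schedule from $p$, then there is one from every integer vector $p'\ge p$.*

*(b) Once the bill of a customer with integer data is below $1/\delta$, it never rises again.*

*(c) Let $k$ be free at $p$. There is a schedule from $p$ if and only if there is one after deleting all buyers of $k$.*

*Proof.* For (a), first step from $p'$ down to $p$. For (b), the bill is an integer and its permitted increase is less than one.

For (c), deleting customers only removes constraints. Conversely, take a schedule for the smaller market. Raise $p_k$ one cent at a time to a large value $H\ge p_k^*$, follow the schedule while keeping $p_k=H$, and finally lower $p_k$ to $p_k^*$. During the middle part, the buyers of $k$ have bills of at least $H$, and the changes in these bills do not depend on $H$. Hence Constraint 1 holds for large $H$. □

Intermediate prices may have to exceed both $p^0$ and $p^*$, so we need to bound them. Let $D\ge1$ bound all fees and demands, and put
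$$U=\max\{1,p_1^*,\dots,p_m^*\},\qquad R=\lceil\theta\rceil(m+1)D\lceil mD/\delta\rceil .$$

**Lemma 2.** *Every schedule can be replaced by one with the same starting vector and length in which no price is ever raised to a value above $UR^m$.*

*Proof.* Keeping $U$ and $R$ fixed, we prove the bound $UR^\mu$ for submarkets with $\mu$ items, by induction. The case $\mu=0$ is trivial. If nobody buys some item, keep its price constant until the last step and apply induction to the others. So assume that every item is bought.

Let $G=UR^{\mu-1}$ and $H=G\lceil mD/\delta\rceil$. If all prices stay below $H$, we are done. Otherwise, let $s$ be the first period in which some price $p_k^s$ is at least $H$. If $s\ge1$, every price in period $s$ is at most the bill of one of its buyers, and hence at most $\theta(m+1)DH\le UR^\mu$. This finishes the proof if $s$ is the last period.

Otherwise, delete item $k$ and its buyers, and apply induction to the part of the schedule starting in period $s$. Then restore item $k$ at the constant price $p_k^s$, lowering it to $p_k^*$ in the last step. In each step, the bill of a buyer of $k$ starts from at least $H$ and rises by at most $mDG\le\delta H$. □

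The vectors of such a schedule have polynomial encoding length and can be guessed one at a time. Savitch's theorem [11] gives the following.

**Corollary 1.** *Problem 1 is in PSPACE, and so is deciding whether $\tau\le T$ for a given $T$.*

### 2.2 Graph search

If no item is free, every bought item costs less than $1/\delta$. In fact, their total price is bounded in terms of the rank.

**Lemma 3.** *Let the demand matrix have rank at most $r$, where $r\ge1$. If the prices of the bought items sum to at least $r/\delta$, then some item is free.*

*Proof.* Suppose not. Let $K'$ be the set of bought items with positive price. For each $k\in K'$, choose a customer $j_k$ with $d_{j_kk}>\delta p(j_k)$. Then $p(j_k)>0$, and we define
$$Q_{kl}=\frac{d_{j_kl}\,p_l}{p(j_k)},\qquad k,l\in K'.$$
The matrix $Q$ is nonnegative with row sums at most one, so its eigenvalues have modulus at most one. Its rank is at most $r$, and therefore its trace is at most $r$. But $Q_{kk}>\delta p_k$ for every $k\in K'$, so the trace exceeds $r$. □

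Let $L=\lceil r/\delta\rceil$, and write $|p|=\sum_kp_k$. For $I\subseteq J$, let $I_k$ consist of the customers in $I$ who do not buy $k$. We define a digraph with nodes $(I,p)$, where $I\subseteq J$, $p\in\mathbb Z_+^m$ and $|p|\le rL$. There is an arc

- from $(I,p)$ to $(I,p')$ if $p'(j)\le\theta p(j)$ for all $j\in I$;
- from $(I,p)$ to $(I_k,p)$ if $k$ is free at $p$ in the market restricted to $I$.

A node $(I,p)$ is *final* if $p^*(j)\le\theta p(j)$ for all $j\in I$. The *graph search algorithm* tests whether a final node is reachable from some node $(J,p)$ with $p\le p^0$.

**Theorem 1.** *The graph search algorithm solves Problem 1 in time polynomial in the input size and in $(m+1)^r\binom{m+rL}{m}$. This is polynomial time if $\delta$ and one of $r$, $m$, $n$ are fixed.*

*Proof.* Each arc of the second kind lowers the rank, since column $k$ is nonzero on $I$ and zero on $I_k$. Hence at most $(m+1)^r$ sets $I$ are encountered, which gives the running time. By Lemma 1(a) and (c), a positive answer is correct.

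For the converse, suppose that market $I$ has rank $\rho$ and admits a schedule from $p$. We claim that a final node is reachable from some $(I,\hat p)$ with $\hat p\le p$ and $|\hat p|\le\rho L$. We use induction on $\rho$, and then on the length of the schedule. If $\rho=0$, take $\hat p=0$. Otherwise, let $\bar p$ agree with $p$ on the items bought in $I$ and be zero elsewhere.

If $|\bar p|\ge L$, choose $u\in\mathbb Z_+^m$ with $u\le\bar p$ and $|u|=L$. By Lemma 3, some item $k$ is free at $u$. Induction applied to $I_k$ and $p$ gives a vector $v\le p$ with $|v|\le(\rho-1)L$. Take the coordinatewise maximum $\hat p=\max\{u,v\}$, and use the arcs $(I,\hat p)\to(I_k,\hat p)\to(I_k,v)$.

If $|\bar p|<L$, take $\hat p=\bar p$. If the schedule has length at most one, then $(I,\hat p)$ is final. Otherwise, induction applied to the next vector $p'$ of the schedule gives a vector $v\le p'$, and $(I,\hat p)\to(I,v)$ is an arc. □

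## 3 Hardness of implementation

### 3.1 One fixed market

A *linear family* consists of a market, integer vectors $u,v,v^*$ and a positive integer $c$, such that
$$p^0=Nu+v,\qquad p^*=Nu+v^*,\qquad \delta=\frac1{cN}$$
is an instance for every integer $N\ge1$. Neither the market nor the price change depends on $N$. The *implementable set* of the family consists of those $N$ for which a schedule exists.

**Theorem 2.** *A set $S$ of positive integers is the implementable set of a linear family if and only if $S$, written in binary, is recognizable in nondeterministic linear space. The family can be chosen such that there are no fees, every customer buys one copy each of at most three items, and $t_q\le2$ for all $N$.*

*Proof.* In a linear family, $p^0$ and the quantities $U$ and $R$ of Lemma 2 are $O(N)$, and $m$ is constant. So a schedule can be guessed in space $O(\log N)$. This proves necessity.

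For sufficiency, we use the classical fact that every such set $S$ is accepted by a nondeterministic machine with finitely many counters ranging over $\{0,\dots,N\}$. The machine can increment and decrement a counter, and test it for $0$ and for $N$. It is a two-way multihead automaton on a unary input [12].

*The machine.* We let the machine start in a state $s_0$ and accept in a state $s_1\ne s_0$, in both cases with all counters zero. By enlarging the state set, we let every state $s$ store the residue $\rho_i(s)\in\{0,1,2\}$ of each counter $y_i$ modulo 3. A *configuration* is a state together with counter values in $\{0,\dots,N\}$ having these residues.

A move follows an arc of a fixed loopless digraph on the states and changes each counter by at most one. The residues then determine the changes. Tests are placed on additional *test states*. Such a state has a label $g$, equal to some $y_i$ or $N-y_i$, and can be entered only if $g=0$. The arcs entering it leave all residues unchanged. To test that $y_i\neq0$, the machine decrements and then increments $y_i$, and symmetrically for $y_i\ne N$.

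*Linear description.* Introduce an integer vector $z$ with a coordinate $e_s$ for each state and a coordinate $x_i$ for each counter. Put
$$y_i=3x_i+\sum_s\rho_i(s)e_s .$$
By a *form* we mean an affine function of $(z,N)$ with integer coefficients. Let $\mathcal F_1$ consist of the forms
$$e_s,\qquad \pm\Big(\sum_se_s-1\Big),\qquad y_i,\qquad N-y_i,$$
together with $1+e_{s'}-e_s$ for every ordered pair $(s,s')$ of distinct states that is not an arc. Let $\mathcal F_2$ contain the form $2e_s-g$ for every test state $s$ with label $g$.

The integer vectors on which all forms of $\mathcal F_1$ are nonnegative are exactly the configurations. For configurations $z,z'$, consider the conditions
$$f(z')-f(z)\le\begin{cases}2&\text{if } f\in\mathcal F_2\text{ and }f(z)\ge0,\\[2pt] 1&\text{for all other } f\in\mathcal F_1\cup\mathcal F_2 .\end{cases}\tag{1}$$
For $\mathcal F_1$, they say that each counter changes by at most one and that the state stays the same or follows an arc. If the state stays the same, the residues force $z'=z$. Given these conditions, a form $2e_s-g$ rises by two when $s$ is entered and by at most one otherwise. Just before $s$ is entered, its value is $-g$, which is nonnegative exactly when the test holds. Hence (1) holds if and only if $z'=z$ or $z\to z'$ is a move.

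*The market.* We create items, each carrying a form. Start with one item for each coordinate of $z$. The basic operation takes one or two existing items, whose forms sum to $f$, and a form $\gamma$ depending only on $N$. It adds a new item with form $\gamma-f$, and a *link customer* who buys one copy of each of these two or three items. With this operation we can negate, copy and add forms, and add terms depending only on $N$. Finitely many operations therefore produce an item for every form in $\mathcal F_1\cup\mathcal F_2$.

Choose a positive integer $C$, independent of $N$, such that all forms carried by items have absolute value at most $V=CN$ on all configurations. Put $M=10V$ and $\delta=1/M$. Add three *ballast items*, and for each a customer who buys only that item. Define a price vector $p[z]$ by giving an item with form $f$ the price $2V+f(z)$, and giving the ballast items the prices $8V$, $9V$ and $9V$. Finally, add the following customers.

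- For $f\in\mathcal F_1$, a customer buys the item for $f$ and the first ballast item. Her bill at $p[z]$ is $M+f(z)$.
- For $f\in\mathcal F_2$, a customer buys the item for $f$ and the other two ballast items. Her bill at $p[z]$ is $2M+f(z)$.

Let $z^0$ and $z^*$ be the initial and accepting configurations, and put $p^0=p[z^0]$ and $p^*=p[z^*]$. These prices are positive. As $z^0$ and $z^*$ do not depend on $N$, we have a linear family.

*Correctness.* An integer bill $\beta$ may rise by at most $\lfloor\beta/M\rfloor$. So for configurations $z,z'$, the step from $p[z]$ to $p[z']$ satisfies Constraint 1 if and only if (1) holds. Every accepting computation thus gives a schedule.

Conversely, take any schedule. The link customers and the three single-item customers start with bills of at most $9V<M$, and they end with the same bills. By Lemma 1(b), these bills are constant. Define $z^t$ by subtracting $2V$ from the prices of the coordinate items. Induction along the basic operations gives $p^t=p[z^t]$.

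The customer for $f\in\mathcal F_1$ ends with a bill of at least $M$. By Lemma 1(b), her bill is never below $M$, so $f(z^t)\ge0$ for all $t$. Hence every $z^t$ is a configuration. After removing repetitions, the sequence is an accepting computation.

Finally, the counters agree in $z^0$ and $z^*$, so $f(z^*)-f(z^0)\le2$ for all $f\in\mathcal F_1\cup\mathcal F_2$. The corresponding bills start from at least $M$, and all other bills are unchanged. Thus $q\le1+2\delta<\theta^2$. □

By padding, linear space contains a PSPACE-complete language. Together with Corollary 1, this yields the following.

**Corollary 2.** *There is one market, without fees and with bundles of at most three items, in which Problem 1 with input $p^0,p^*,\delta$ is PSPACE-complete, even for instances with $t_q\le2$.*

*Example 1.* There is a fixed price change in a fixed market that can be implemented exactly when $N$ is prime. A machine that simply counts to $N^{10}$ gives another family, in which real prices need at most two periods while $N^{10}\le\tau<\infty$.

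### 3.2 A fixed percentage

If $\delta\ge1$, every positive price can be raised by one cent per period, so a schedule always exists. Every smaller value of $\delta$ gives a hard problem.

**Theorem 3.** *For every fixed rational $\delta\in(0,1)$, Problem 1 is PSPACE-complete, even without fees and with $t_q\le2$.*

*Proof.* Given two proper 4-colorings $\alpha,\omega$ of a graph, it is PSPACE-complete to decide whether $\alpha$ can be turned into $\omega$ by recoloring one vertex at a time, keeping the coloring proper [3]. We first reduce from this problem with zero prices allowed at the start.

Introduce items with prices $x_{vc}$ and $x_{ec}$ for every vertex $v$, edge $e$ and color $c$. There are customers with bills

1. $\sum_cx_{vc}$, for every vertex $v$;
2. $x_{uc}+x_{ec}+x_{vc}$, for every edge $e=uv$ and color $c$;
3. $x_{uc}+\theta x_{ec}+\theta^2x_{vc}$, for both orientations $(u,v)$ of every edge $e$, and every color $c$.

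The nonnegative integer vectors for which all bills of the first two kinds equal one are 0/1 vectors $x^\varphi$, in bijection with the proper colorings $\varphi$. By Lemma 1(b), a schedule from $x^\alpha$ to $x^\omega$ uses only these vectors.

The step from $x^\varphi$ to $x^\psi$ is forbidden exactly when a bill of the third kind goes from $1$ to $\theta^2$. This means that $\varphi(u)=\psi(v)$ for some adjacent $u,v$. So recoloring a single vertex is allowed. Conversely, in an allowed step every mixture of $\varphi$ and $\psi$ is proper, and the step can be performed one vertex at a time. This proves the equivalence.

To obtain positive current prices, put $h=\lceil1/\delta\rceil-1\ge1$ and $\varepsilon=1-\delta h>0$. Choose a rational $\beta\in(0,\delta]$ with $\theta(1+\beta h)<2$. Add a *key item* with price $\kappa$. For every old item $i$, add a customer with bill $x_i+\beta\kappa$. If $x_i^\alpha=0$, also add one with bill $\kappa+\varepsilon x_i$. Let
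$$p^0=(\mathbf 1,h),\qquad p^*=(x^\omega,h+1).$$

Since $\theta(h+\varepsilon)=h+1+\delta\varepsilon$ and $\beta\le\delta$, the step from $p^0$ to $(x^\alpha,h+1)$ is allowed. The key item is then free. By Lemma 1(c), a schedule for the old instance gives one for the new instance.

Conversely, in a schedule for the new instance, take the first vector $(x,\kappa)\not\le p^0$. Its bills are at most $\theta$ times the initial ones. Hence $x_i\le\theta(1+\beta h)<2$ for all $i$, which forces $\kappa\ge h+1$. If $x_i^\alpha=0$, then $\kappa+\varepsilon x_i\le h+1+\delta\varepsilon$ gives $x_i=0$. So $x\le x^\alpha$, and Lemma 1(a) gives a schedule for the old instance.

From $p^0$ to $p^*$, the old bills do not rise. The new ones grow by a factor of at most $\max\{\theta,1+1/h\}\le1+2\delta$, so $t_q\le2$. □

### 3.3 One or two customers

For $X\subseteq\mathbb Z^n$, a *step in $X$* goes from $x\in X$ to any $x'\in X$ with $x'\le x+\mathbf 1$.

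**Lemma 4.** *Let $X=\{x\in\{0,\dots,2^\nu-1\}^n:\exists w\ \Psi(x,w)\}$ for a Boolean circuit $\Psi$. Given $\Psi$ and distinct points $x^0,x^*\in X$ with witnesses, one can construct in polynomial time an instance with $n$ customers and no fees that has a schedule if and only if $x^*$ is reachable from $x^0$ by steps in $X$.*

*Proof.* Convert $\Psi$ into a 3-CNF formula with auxiliary variables. Replace each clause by the equation stating that its three literals and two new Boolean variables sum to three. For every Boolean variable $y$, introduce two items and the equation
$$2p_y+3p_{\bar y}=11 .$$
Its nonnegative integer solutions are $(1,3)$ and $(4,1)$, which represent $y=0$ and $y=1$. We have $6y=2p_y-2$ and $6(1-y)=3p_{\bar y}-3$. Substituting gives a system $E_ip=\beta_i$, $0\le i<h$, with nonnegative integer data. Its nonnegative integer solutions are all positive, and they represent the satisfying assignments.

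We aggregate the system in the usual way. With $B=1+\sum_i\beta_i$, let
$$a=\sum_i(B^i+B^h)E_i,\qquad A=\sum_i(B^i+B^h)\beta_i<B^{h+1}.$$
If $p\in\mathbb Z_+^m$ and $a\cdot p=A$, then $\sum_iE_ip<B$, and comparing digits in base $B$ shows that $p$ solves the system. The converse is clear. Note that $a\ge\mathbf 1$ and $A\ge11$.

Let $y_{j0},\dots,y_{j,\nu-1}$ be the bits of $x_j$, and put $c_j(p)=\sum_i2^ip_{y_{ji}}$. On solutions, $c_j(p)=3x_j+2^\nu-1$. With $Z=2^\nu A+4$, define
$$p(j)=Z\,(a\cdot p)+c_j(p),\qquad \delta=\frac3{ZA}.$$
Let $p^0$ and $p^*$ be solutions representing $x^0$ and $x^*$.

If $a\cdot p\le A$, then $c_j(p)\le Z-4$ and $\delta p(j)<4$. Every bill then rises by at most three in the next step, so $a\cdot p$ cannot rise. Consequently, $a\cdot p=A$ throughout any schedule. At a solution, $3\le\delta p(j)<4$. So a step between solutions is allowed exactly when $x_j'\le x_j+1$ for all $j$. □

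**Theorem 4.** *With $\delta$ part of the input, Problem 1 is $\Pi_2^p$-complete for one customer and PSPACE-complete for two customers.*

*Proof.* For one customer, a schedule exists if and only if for every $p\in\mathbb Z_+^m$ with $p^0(1)\le p(1)<p^*(1)$ there is a $p'\in\mathbb Z_+^m$ with $p(1)<p'(1)\le\theta p(1)$. Indeed, a schedule must cross the value $p(1)$. Conversely, the condition lets us raise the bill until it is at least $p^*(1)$, and then step to $p^*$. Only bought items matter, and their prices are at most $\theta p^*(1)$. So the problem is in $\Pi_2^p$.

For hardness, take a sentence $\forall x\,\exists w\,\varphi(x,w)$, where $x$ ranges over $\{0,\dots,2^\nu-1\}$. It is true exactly when $2^\nu+1$ is reachable from $0$ in
$$X=\{0,2^\nu+1\}\cup\{x+1:\exists w\,\varphi(x,w)\}.$$
Lemma 4 applies.

For two customers, let $\Phi$ be a closed prenex quantified Boolean formula with $\nu$ quantifiers, and let $s=2^{\nu+1}$. We construct a set $X_\Phi\subseteq\{0,\dots,s\}^2$ that contains $(0,0)$ and $(s,s)$ and has two properties.

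- If $\Phi$ is true, then $(s,s)$ is reachable from $(0,0)$.
- If $\Phi$ is false, then there is a *trap*: a set $Y\subseteq X_\Phi\cap[0,s-2]^2$ that contains $(0,0)$ and that no step leaves.

For $\nu=0$, take $\{(0,0),(2,2)\}$, and add $(1,1)$ if $\Phi$ is true. For the induction step, let $X_0,X_1$ be the sets for the formulas $\Phi_0,\Phi_1$ obtained by fixing the first variable. Write $s$ for their side length, and $Y_i$ for a trap when $\Phi_i$ is false.

If the first quantifier is universal, let
$$X_\Phi=X_0\cup(X_1+(s,s)).$$
If both formulas are true, concatenate their paths. If $\Phi_0$ is false, then $Y_0$ is a trap, since steps from it end in $[0,s-1]^2$. If $\Phi_1$ is false, then $X_0\cup(Y_1+(s,s))$ is a trap, since every step from $X_0$ is also available from $(s,s)$.

If the first quantifier is existential, let $X_\Phi$ consist of

- the sets $X_0+(s,0)$ and $X_1+(0,s)$;
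- the entry points $(i,0)$ and $(0,i)$ for $0\le i\le s$;
- the exit points $(2s,i)$ and $(i,2s)$ for $s\le i\le2s$.

If one formula is true, its path extends through entry and exit points. If both are false, let $Y$ consist of the entry points, $Y_0+(s,0)$ and $Y_1+(0,s)$. A step from $Y_0+(s,0)$ ends in $[0,2s-1]\times[0,s-1]$. It therefore ends at an entry point or in $X_0+(s,0)$, and in both cases it stays in $Y$. The argument for $Y_1+(0,s)$ is symmetric. Every step from an entry point is also available from $(s,0)$ or $(0,s)$. So $Y$ is a trap.

Membership in $X_\Phi$ can be tested recursively. The two subsquares share only the center, which is a corner of both. A corner of a square lies in at most one subsquare, again as a corner. Hence the recursion branches at most once and takes polynomial time. This gives the circuit for Lemma 4, and Corollary 1 completes the proof. □

## 4 Implementation in minimal time

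### 4.1 The rounded straight line

Let $P=\min_kp_k^0$. If $P\ge1/\delta$, every price can be raised by one cent per period, so a schedule exists. If $q\le1$, then $\tau=t_q=1$. Assume now that $q>1$ and $\gamma=1/(\delta P)<1$, and put
$$\lambda_t=\frac{(1-\gamma)(\theta^t-1)}{q-1},\qquad x^t=p^0+\lambda_t(p^*-p^0).$$
Let $T$ be the first period with $\lambda_T\ge1$. The *rounded straight line algorithm* sets $p^t=\lceil x^t\rceil$, coordinatewise, for $t<T$, and $p^T=p^*$.

**Theorem 5.** *If $q>1$ and $P>1/\delta$, the algorithm gives a schedule of length $\lceil\log_\theta\frac{q-\gamma}{1-\gamma}\rceil$. Consequently, $\tau\in\{t_q,t_q+1\}$ for every instance with $P\ge\theta/\delta^2$.*

*Proof.* For $t<T$ we have $0\le\lambda_t<1$, so $x^t\ge0$. Moreover, $\lambda_t-\theta\lambda_{t-1}=(1-\gamma)\delta/(q-1)$. Hence, for every customer $j$,
$$\begin{aligned}x^t(j)-\theta x^{t-1}(j)&=-\delta p^0(j)+\frac{(1-\gamma)\delta}{q-1}\big(p^*(j)-p^0(j)\big)\\&\le-\gamma\delta\,p^0(j)=-\frac{p^0(j)}{P}\le-\sum_{k\in K}d_{jk}.\end{aligned}$$
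Rounding up adds between $0$ and $\sum_{k\in K}d_{jk}$ to her bill. So Constraint 1 holds for $t<T$. The vector $p^*$ lies between $x^{T-1}$ and $x^T$, and thus
$$p^*(j)\le\max\{x^{T-1}(j),x^T(j)\}\le\theta p^{T-1}(j).$$
Solving $\lambda_T\ge1$ gives the length. If $P\ge\theta/\delta^2$, then $1/(1-\gamma)\le\theta$, and so $T\le t_q+1$. □

*Example 2.* The telephone tariffs in [2] have $\delta=0.05$ and a lowest current price of one cent. The threshold in Theorem 5 is then $420$ units. If prices are quoted to six decimals of a euro, as the target prices in [2] are, then $P=10^4$. Rounding therefore costs at most one period, whatever the demands.

### 4.2 The extra period

**Theorem 6.** *There is an absolute constant $c_0$ with the following property. For every fixed rational $\delta\in(0,1)$ and fixed integer $P\ge1$, deciding whether $\tau=t_q$ is NP-complete, even with at most $c_0$ item types and customers, no fees, and all current prices at least $P$.*

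*Proof.* For fixed $\delta$, the number $t_q$ is polynomial in the input size. Lemma 2 then gives membership in NP.

We reduce from Subset Sum, with nonnegative integers $w_0,\dots,w_T$ and target $\sigma$. We may assume that $T\ge3$ and $w_0=w_T=0$. The schedule will process one number per period.

Write $\theta=a/b$ in lowest terms, so that $a+b\ge5$. Choose an integer $B\ge2$ larger than all $w_t$, and put $L^0=\sum_tw_tB^t$ and $W=\max\{L^0,\sigma\}$. Let $A>W$ be the least integer with $A+W\le\theta^2(A-W)$. Let $g^0$ be the least positive multiple of $b^T$ with $g^0\equiv-1\pmod{a+b}$. It exists because $b$ is coprime to $a+b$. Since $a\equiv-b \pmod{a+b}$, the integers $\theta^tg^0$ satisfy
$$\theta^tg^0\equiv(-1)^{t+1}\pmod{a+b},\qquad 0\le t\le T.\tag{2}$$

*Records.* A *record* $z$ consists of integers $L,\hat L,S,\hat S\in[0,W]$, $w\in[0,B-1]$ and $u\in[0,\theta^Tg^0]$, two bits $\xi,\varphi$, and eight registers $r_{X\pi\epsilon}$. The registers are indexed by $X\in\{L,S\}$, $\pi\in\{0,1\}$ and $\epsilon\in\{-1,1\}$. We require
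$$L=B\hat L+w,\qquad\hat S=S-\xi w,\qquad r_{X\pi\epsilon}=\begin{cases}b(A+\epsilon\hat X)&\text{if }\varphi=\pi,\\ a(A+\epsilon X)&\text{if }\varphi\ne\pi.\end{cases}$$
All variables are bounded, and each condition is a linear equation once one bit is fixed. The usual big-$M$ formulation therefore describes the records as the integer solutions of a constant number of affine inequalities $h(z)\ge0$. Their coefficients are integers of polynomial length.

The *clock* of a record is $g=(a+b)u+2\varphi-1$. Let $z^0$ be the record with $L=L^0$, $S=\sigma$, $\xi=0$ and clock $g^0$. Let $z^*$ be the record with $L=S=\xi=0$ and clock $\theta^Tg^0$. A *run* is a sequence of records $z^0,\dots,z^T=z^*$ such that
$$f(z^t)\le\theta f(z^{t-1}),\qquad t=1,\dots,T,\tag{3}$$
whenever $f$ is the clock or a register.

In a run, the clock must equal $\theta^tg^0$ in period $t$, as otherwise it cannot reach its final value. By (2), the bit $\varphi$ alternates. Consider a step that starts with $\varphi=\pi$. For the registers with index $\pi$, condition (3) reads $\epsilon X^t\le\epsilon\hat X^{t-1}$ for both signs, that is, $X^t=\hat X^{t-1}$. For the other registers it always holds, because $b(A+W)\le\theta a(A-W)$.

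It follows that record $z^t$ has $w=w_t$, and that $\sigma=\sum_{t<T}\xi^tw_t$. Conversely, a subset with sum $\sigma$ defines such a sequence of records. So a run exists if and only if the Subset Sum instance has a solution. In either case, all nine functions satisfy
$$f(z^*)\le\theta^Tf(z^0).\tag{4}$$
For the registers, this follows from $a(A+W)\le\theta^3b(A-W)$ and $T\ge3$.

*The market.* Take one item $o$, one item $i$ for each coordinate of $z$, one item for each inequality $h$, and one balancing item. Define the following linear functions of the prices:
$$\Lambda=\frac1m\sum_{k\in K}p_k,\qquad\ell=p_o-\Lambda,\qquad z_i=p_i-\Lambda .$$
For an affine function $f$ of $z$, let $\tilde f$ be the linear function of $p$ obtained by multiplying its constant term by $\ell$. Let $\mathcal F$ consist of the zero function, the function $\ell$, the nine functions $\tilde f$ from (3), and the functions
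$$p_h-(P+1)\tilde h-P\ell\tag{5}$$
for all inequalities $h$. For each $F\in\mathcal F$, create a customer with bill $F+C\Lambda$, where $C$ is large enough to make all demands positive. The numbers of items and customers are absolute constants.

For a record $z$ and an integer $\Lambda$, let $p[z,\Lambda]$ be the vector with
$$p_o=\Lambda+1,\qquad p_i=\Lambda+z_i,\qquad p_h=(P+1)h(z)+P,$$
whose balancing price makes the average price equal to $\Lambda$. Choose a multiple $H$ of $b^T$, of polynomial length, such that all these prices are at least $P$ for every record and every $\Lambda\ge H$. Put $p^0=p[z^0,H]$ and $p^*=p[z^*,\theta^TH]$. By (4), we have $F(p^*)\le\theta^TF(p^0)$ for all $F\in\mathcal F$, with equality for $F=0$. Hence $q=\theta^T$ and $t_q=T$.

Every run gives the schedule $p^t=p[z^t,\theta^tH]$. Conversely, take a schedule of length $T$. The customer for $F=0$ forces $\Lambda=\theta^tH$ in period $t$, so $\ell$ and $z$ are integer. Constraint 1 becomes $F(p^t)\le\theta F(p^{t-1})$, and therefore
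$$\theta^{t-T}F(p^*)\le F(p^t)\le\theta^tF(p^0).$$
Thus $\ell$ is always positive. Since it starts at one and $\theta<2$, it always equals one. The functions (5) vanish at both ends, and hence throughout. Now $p_h\ge0$ gives $h(z^t)\ge-P/(P+1)$, so $h(z^t)\ge0$ by integrality. The vectors $z^t$ are records satisfying (3), and they form a run. □

## 5 Conclusion

With real prices, the fastest implementation is given by a formula. With integer prices, the answer depends on the size of the prices relative to $1/\delta$. Once all current prices reach $1/\delta$, an implementation exists. Once they reach $(1+\delta)/\delta^2$, the formula is off by at most one, although the exact value is NP-hard to find. Without such assumptions, even existence is PSPACE-complete. Fixing either the market or a percentage below 100% does not remove this difficulty in general, whereas fixing both the percentage and the rank does.

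The market in Corollary 2 is large, and we have not tried to reduce it. The smallest number of item types for which Problem 1 is PSPACE-complete remains open.
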